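# Randomized Thresholds Localize ℓ₁ and Huber Inference on Linear Factor Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The local consensus ADMM (LC-ADMM) solves distributed factor graph problems with robust losses at a cost per agent and iteration that does not grow with the network. We ask whether the number of iterations needed to approach the centralized estimate is also independent of the network size. For linear scalar factors with the ℓ₁ or Huber loss, the answer depends on the loss thresholds. With equal thresholds, every algorithm needs $\Omega(N)$ rounds on a certain uniformly observable chain of $N$ agents. Drawing the thresholds independently from an arbitrarily short interval removes this obstruction on uniformly observable networks of bounded degree. The average of $k$ iterates is then within expected mean absolute distance $O(k^{-1/3})$ of the centralized estimate for bounded states and regular noise. It is within $O(k^{-c})$, for some $c>0$, for unconstrained states, Gaussian-mixture noise, and graphs of polynomial growth. The constants depend on neither the network size nor the horizon. The main tool is a dimension-free growth inequality for every measurement matrix of full column rank. With random thresholds, regular noise, and bounded fitted values, an expected excess cost of $\mu$ per factor forces a threshold-weighted mean error of $O(\mu^{1/3})$ in the fitted values. We show that the exponent in this inequality is optimal.**

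***Index Terms*—Distributed estimation, error bounds, factor graphs, robust estimation.**

## I. Introduction

An estimator for a large network is scalable only if the total work of each agent stays bounded as the network grows. This work is the cost of one iteration times the number of iterations. Matsuka and Chung [1] bound the first quantity for distributed factor graph optimization (FGO) with the local consensus ADMM (LC-ADMM). Their method accepts the ℓ₁ and Huber losses, and in their simulations ten iterations per time step reject outliers on a grid of 400 agents.

Their theory does not bound the second quantity for these losses. Their exponential rate requires strong convexity, which both losses lack. Their $o(1/k)$ rate concerns the squared step length, and short steps do not imply that the solution is near. The difficulty lies in the objective. Once a factor treats its measurement as an outlier, that factor contributes no curvature, and what remains can be nearly flat even in a well-observed network.

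In this article, we ask whether an agent can approximate its part of the centralized robust estimate in a number of rounds independent of the network size. We show that observability, Gaussian noise, and uniqueness of the solution do not suffice. Under the assumptions below, it does suffice for each factor to perturb its threshold once, independently and by an arbitrarily small amount.

### A. Related Work

*1) Distributed Robust Estimation:* Kekatos and Giannakis [2] applied the ADMM to robust power system estimation, using the representation of the Huber loss that we adopt. The LC-ADMM extends the method of [3]. The robust incremental method of [4] is evaluated empirically. Averaged ADMM iterates have objective error $O(1/k)$ [5], and Lemma 4 below is a version of that result. Linear convergence is known for piecewise linear-quadratic problems [6], with an error-bound constant that depends on the instance.

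*2) Locality in Network Optimization:* Decay of sensitivity with graph distance is known under strong convexity or uniform second-order conditions [7], [8], which are unavailable here. Without curvature, locality has been studied for particular problems with random weights, such as matchings [9], [10].

*3) Randomly Perturbed Optimization:* Random costs isolate the optimum of a discrete problem [11], and this fact has been used to make message passing converge [12]. Recent probabilistic analyses of first-order methods give iteration bounds polynomial in the dimension for linear programs [13] and matrix games [14]. They randomize the matrix, whereas ours is fixed and our bounds contain no dimension. Other stability results for random problems appear in [15] and [16].

The property that all near-optimal solutions are close to the optimum is Aldous's asymptotic essential uniqueness [17]. Aldous and Percus [18] predicted a cubic relation between excess cost and distance for random matchings and tours. We prove that the same exponent is the worst case over all measurement matrices for robust estimation with bounded fitted values. Our proof uses Rademacher symmetrization and contraction [19] and the sprinkling idea from percolation theory.

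### B. Summary of Contributions and Article Organization

The contributions of this article are as follows.

1) Theorem 1 is a dimension-free cubic growth inequality for the ℓ₁ and Huber objectives with random thresholds and regular noise. It needs neither sparsity nor good conditioning. It contains a tail term that vanishes when the fitted values, and in the Huber case the thresholds, are bounded.
2) Theorem 2 gives size-independent rates for the averaged LC-ADMM iterates on uniformly observable networks of bounded degree, in the two settings of Section II-C. Corollary 1 shows that old estimates can then be frozen.
3) Theorem 3 shows that no algorithm has such a guarantee with equal thresholds. Theorem 4 shows that the exponent in Theorem 1 is optimal.

Section II states the problem, and Section III proves the upper bounds. Section IV treats growing horizons, Section V gives the lower bounds, and Section VI concludes.

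## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Positive constants $C$ and $c$ may change from line to line. They never depend on the number of agents, variables, or factors.

### A. Motivating Example

The power grid of [1, Sec. V] has the form

$$r_{i,t+1}=\sum_j A_{ij}r_{j,t}+w_{i,t},\qquad y_{i,t}=[1\ \ 0]\,r_{i,t}+v_{i,t}+\psi_{i,t}.\tag{1}$$

The sum runs over agent $i$ and its grid neighbors. The noises $w_{i,t}$ and $v_{i,t}$ are Gaussian, and $\psi_{i,t}$ is a rare outlier of fixed magnitude and random sign. We take all scalar noise components to be independent and regard each scalar equation as one robust factor.

### B. Robust FGO With Random Thresholds

Let $H\in\mathbb R^{m\times n}$ have rows $h_e^\top$ and full column rank. Factor $e$ observes $y_e=h_e^\top x^\circ+\varepsilon_e$, where $x^\circ$ is the true state. The centralized estimate is

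$$x^*\in\arg\min_{x\in S}F(x),\qquad F(x)=\sum_{e=1}^m\rho_{\alpha_e}(y_e-h_e^\top x).\tag{P}$$

We assume that $S-x^\circ$ is a deterministic closed convex set containing $0$. In particular, if $S=\mathbb R^n$, then $x^\circ$ may depend on the noise, as it does in (1). The loss is

$$\rho_\alpha(r)=\min_{b\in\mathbb R}\ \alpha|r-\gamma b|+\tfrac12b^2,\qquad\gamma\in\{0,1\}.\tag{2}$$

It is the weighted ℓ₁ loss for $\gamma=0$ and the Huber loss for $\gamma=1$. In both cases we call $\alpha$ the threshold. The minimizing $b$ satisfies $|b|\le\alpha$ and $|r-\gamma b|\le|r|$. The loss is $\alpha$-Lipschitz, and

$$\alpha|r|-\alpha^2/2\le\rho_\alpha(r)\le\alpha|r|.\tag{3}$$

*Assumption 1 (Random Thresholds):* The $2m$ variables $\alpha_e>0$ and $\varepsilon_e$ are independent. For a constant $L$, each $\alpha_e$ has a density that is at most $L/w^2$ at $w$, $\mathbb E\alpha_e^2\le L$, and $\mathbb E|\varepsilon_e|\le L$.

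For example, $\alpha_e$ may be uniform on $[\alpha,(1+\nu)\alpha]$ for any $\nu>0$. By (2), this changes the objective by a factor of at most $1+\nu$.

*Definition 1 (Regular Noise):* Let $R\ge1$ and $0<\lambda\le1$. The noise is $(R,\lambda)$-regular if, for all $e$, $|v|\le R$, $\sigma=\pm1$, and $u>0$,

$$\mathbb P\big(\sigma(\varepsilon_e-v)>u\big)\le\big(1-\lambda\min(u,1)\big)\,\mathbb P\big(\sigma(\varepsilon_e-v)>u/2\big).\tag{4}$$

Lemma 5 verifies (4) for Gaussian mixtures, including the noise in (1).

### C. LC-ADMM Algorithm

Each factor belongs to one agent. Agent $i$ keeps a copy $x_s^{(i)}$ of every variable in its factors. Here $S$ is a product of intervals, and $f_i$ is the sum of the losses of agent $i$ and the indicator functions of the intervals for its copies. Starting from $z^{(ij)}_{s,0}=x^0_s$ and $w^{(ij)}_{s,0}=0$, the LC-ADMM [1] with penalty $\beta>0$ iterates

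$$\begin{aligned}
x^{(i)}_{l+1}&\in\arg\min_{x^{(i)}}\ f_i(x^{(i)})+\frac\beta2\sum_{j,s}\Big(x^{(i)}_s-z^{(ij)}_{s,l}+w^{(ij)}_{s,l}/\beta\Big)^2,\\
z^{(ij)}_{s,l+1}&=\tfrac12\big(x^{(i)}_{s,l+1}+x^{(j)}_{s,l+1}\big),\\
w^{(ij)}_{s,l+1}&=w^{(ij)}_{s,l}+\beta\big(x^{(i)}_{s,l+1}-z^{(ij)}_{s,l+1}\big).
\end{aligned}\tag{5}$$

The sum runs over the neighbors $j$ of $i$ and the variables they share. For each $s$, designate any agent that holds it. Let $\hat x_{s,k}$ be the average of that agent's copies over $l=1,\dots,k$.

*Assumption 2 (Bounded Degree and Uniform Observability):* For a constant $\kappa\ge1$, the following hold.

1) Each row and column of $H$ has between $1$ and $\kappa$ nonzero entries, and ℓ₁-norm at most $\kappa$.
2) $\|x\|_1\le\kappa\|Hx\|_1$ for all $x$.
3) The agents holding any one variable form a connected subgraph with at most $\kappa$ members.
4) All thresholds lie in $[1/\kappa,\kappa]$, and $\mathbb E\|x^0-x^\circ\|^2\le\kappa^2n$.

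We consider two settings.

- *Setting A (Bounded States):* The intervals defining $S$ have length at most $\kappa$, and the noise is $(\kappa^2+\kappa,\lambda)$-regular.
- *Setting B (Unconstrained States):* $S=\mathbb R^n$, and balls of radius $r$ in the factor graph have at most $\kappa(1+r)^\kappa$ nodes. Each noise law belongs to a fixed finite list of finite mixtures of nondegenerate Gaussians.

The grid (1) falls under Setting B. Its angles are measured, and the dynamics rows then determine its frequencies. Thus $H$ has a bounded left inverse of bounded range. This gives condition 2), and applying it to $y$ gives a suitable $x^0$.

## III. Mathematical Properties of Robust FGO

### A. Cubic Growth

This subsection uses only Assumption 1 and $(R,\lambda)$-regularity. The random thresholds ensure that near-optimal points cannot correlate with a sparse random set of factors. The noise acts as though it placed kinks close to the optimum on such a set. Near-optimal points therefore cannot move far without crossing many kinks.

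We first use (2) to treat both losses together. For $\xi=(x,b)\in S\times\mathbb R^m$, define

$$v(\xi)=H(x-x^\circ)+\gamma b,\qquad r(\xi)=\varepsilon-v(\xi),\qquad J(\xi)=\tfrac12\|b\|^2+\sum_e\alpha_e|r_e(\xi)|.$$

The function $J$ is convex and coercive, and $\min_bJ(x,b)=F(x)$. All suprema over $\xi$ are taken over $S\times\mathbb R^m$. For a minimizer $\xi^*=(x^*,b^*)$, put

$$\Delta(\xi)=J(\xi)-J(\xi^*),\quad v^*=v(\xi^*),\quad\sigma_e=\operatorname{sgn}r_e(\xi^*),\quad a_e=|r_e(\xi^*)|.$$

Let $\mathcal B=\{e:\sigma_e=0\}$, and let $\mathcal N$ be its complement. We call $a_e$ the gap of factor $e$.

*Lemma 1 (Conditional Independence of the Gaps):* The minimizer $\xi^*$ is almost surely unique, and it is a function of $\mathfrak F=(\alpha,\sigma,\varepsilon_{\mathcal B})$. Given $\mathfrak F$, the gaps $a_e$, $e\in\mathcal N$, are independent. Each has the law of $\sigma_e(\varepsilon_e-v^*_e)$ conditioned to be positive, with $\sigma_e$ and $v_e^*$ held fixed.

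*Proof:* For fixed $\varepsilon$, the optimal value is concave in $\alpha$, and every minimizer gives the supergradient $(|r_e|)_e$. A concave function is differentiable almost everywhere, so almost surely all minimizers have the same $|r_e|$ and hence the same $\|b\|$. The minimizers form a convex set, so they have the same $r$ and $b$. Since $H$ is injective, they coincide.

Suppose that $\xi$ is the unique minimizer and has sign vector $\sigma$. Move $\varepsilon_{\mathcal N}$ anywhere in the orthant

$$O_\xi=\{\varepsilon_{\mathcal N}:\sigma_e(\varepsilon_e-v_e(\xi))>0\text{ for all }e\in\mathcal N\}.$$

Near $\xi$, this changes $J$ by a constant, so $\xi$ remains the unique minimizer. Any two orthants with the same $\sigma$ intersect. Hence, for fixed $(\alpha,\sigma,\varepsilon_{\mathcal B})$, at most one $\xi$ can occur, and it occurs exactly when $\varepsilon_{\mathcal N}\in O_\xi$. This is a product condition on independent variables. ∎

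Next, define the truncated residual costs

$$T_e(\xi)=\alpha_e\min\big(|r_e(\xi)|,\ |\varepsilon_e|+R\big).$$

*Lemma 2 (Response to Sparse Random Signs):* Let the $\eta_e$ be independent of each other and of the data, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. For $0<t\le1/4$,

$$\mathbb E\sup_\xi\Big\{t\sum_e\eta_eT_e(\xi)-\Delta(\xi)\Big\}\le3L(L+R)\,q\,t^2m.\tag{6}$$

*Proof:* See the Appendix. ∎

Let $g(\xi)=v(\xi)-v^*$, and let $p_e(\xi)=(\sigma_eg_e(\xi))_+$ be the displacement toward the kink of factor $e$. Put $\mathcal G=\{e\in\mathcal N:|v_e^*|\le R\}$.

*Lemma 3 (Displacement Toward the Kinks):* For $0<\theta\le1$ and $K=2+16R/(\lambda\theta^2)$,

$$\mathbb E\sup_\xi\Big\{\sum_{e\in\mathcal G}\alpha_ep_e(\xi)-K\Delta(\xi)\Big\}\le C\theta m,\tag{7}$$

where $C$ depends only on $L$.

*Proof:* For $e\in\mathcal N$, we have

$$|r_e(\xi)|=a_e-\sigma_eg_e+2(p_e-a_e)_+.\tag{8}$$

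Consequently $\Delta=\Delta_a$, where for any positive vector $d$ we define

$$\Delta_d=\Delta_\infty+2\sum_{\mathcal N}\alpha_e(p_e-d_e)_+,\qquad
\Delta_\infty=\frac{\|b\|^2-\|b^*\|^2}{2}+\sum_{\mathcal B}\alpha_e|g_e|-\sum_{\mathcal N}\alpha_e\sigma_eg_e.$$

The function $\Delta_\infty$ is convex and agrees with $\Delta$ near $\xi^*$, so it is nonnegative. The function

$$\Psi(d)=\sup_\xi\Big\{\sum_{\mathcal G}\alpha_ep_e-K\Delta_d\Big\}$$

is determined by $\mathfrak F$ and is nondecreasing in each $d_e$. We must bound $\mathbb E\Psi(a)$.

*Step 1: Resampling the gaps.* Put $q=\lambda\theta$ and $t=\theta/(4R)$, so that $K=2+4/(qt)$. Let the $\chi_e$ be Bernoulli$(q)$ variables, independent of each other and of the data. Define

$$\tilde a_e=\begin{cases}\min(2a_e,\theta),&e\in\mathcal G\text{ and }\chi_e=1,\\2a_e,&\text{otherwise.}\end{cases}$$

Given $\mathfrak F$, the $\tilde a_e$ are independent. By Lemma 1 and (4), for all $u>0$,

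$$\mathbb P(\tilde a_e>u\mid\mathfrak F)=\big(1-q\mathbf 1_{\{e\in\mathcal G,\,u\ge\theta\}}\big)\,\mathbb P(a_e>u/2\mid\mathfrak F)\ge\mathbb P(a_e>u\mid\mathfrak F).$$

Therefore $\mathbb E\Psi(a)\le\mathbb E\Psi(\tilde a)$.

*Step 2: Returning to the original objective.* Let $\xi'=(\xi+\xi^*)/2$, so that $p(\xi)=2p(\xi')$. Convexity and nonnegativity of $\Delta_\infty$ give, respectively,

$$\Delta_{\tilde a}(\xi)\ge\Delta_{2a}(\xi)\ge2\Delta(\xi'),\qquad
\Delta_{\tilde a}(\xi)\ge2\sum_{\mathcal G}\chi_e\alpha_e\big(2p_e(\xi')-\theta\big)_+.$$

Averaging these bounds and using $K\ge1/q$, we obtain

$$\Psi(\tilde a)\le\frac\theta q\sum_e\chi_e\alpha_e+\sup_\xi\Big\{2\sum_{\mathcal G}\Big(1-\frac{\chi_e}q\Big)\alpha_ep_e-K\Delta\Big\}.$$

Define $\phi_e(\xi)=\mathbf 1_{\{e\in\mathcal G\}}(\alpha_ea_e-T_e(\xi))_+$. On $\mathcal G$ we have $a_e\le|\varepsilon_e|+R$, and thus $\phi_e=\alpha_e(a_e-|r_e|)_+$. By (8),

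$$0\le\alpha_ep_e-\phi_e\le2\alpha_e(p_e-a_e)_+\qquad(e\in\mathcal G),$$

and the right-hand sides sum to at most $\Delta$. Hence

$$\Psi(\tilde a)\le\frac\theta q\sum_e\chi_e\alpha_e+\frac2q\sup_\xi\Big\{\sum_e(q-\chi_e)\phi_e-\frac{2\Delta}t\Big\}.\tag{9}$$

*Step 3: Symmetrization and contraction.* Condition on the data, and let the $\zeta_e$ be independent uniform signs. Replace $q$ by an independent copy of $\chi_e$ using Jensen's inequality, and then symmetrize. The expected supremum in (9) is at most

$$2\,\mathbb E\sup_\xi\Big\{\sum_e\zeta_e\chi_e\phi_e-\frac\Delta t\Big\}\le2\,\mathbb E\sup_\xi\Big\{\sum_e\zeta_e\chi_eT_e-\frac\Delta t\Big\}.$$

This inequality is the contraction principle [19], since $\phi_e$ is a 1-Lipschitz function of $T_e$. To verify it one coordinate at a time, let $Q$ collect all the other terms. By symmetry in $\xi$ and $\xi'$,

$$\sup_{\xi,\xi'}\{Q(\xi)+Q(\xi')+\phi_e(\xi)-\phi_e(\xi')\}\le\sup_{\xi,\xi'}\{Q(\xi)+Q(\xi')+T_e(\xi)-T_e(\xi')\}.$$

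Lemma 2 with $\eta_e=\zeta_e\chi_e$ now gives

$$\mathbb E\Psi(a)\le\sqrt L\,\theta m+12L(L+R)\,tm\le C\theta m.\qquad∎$$

The factors in $\mathcal N\setminus\mathcal G$ are accounted for by the tail term

$$\tau(R)=\frac1m\sum_e\mathbb E\Big[\alpha_e|y_e-h_e^\top x^*|\ \mathbf 1\big\{|h_e^\top(x^*-x^\circ)|+\gamma\alpha_e>R\big\}\Big].$$

*Theorem 1 (Dimension-Free Cubic Growth):* Suppose that Assumption 1 holds and the noise is $(R,\lambda)$-regular. Let $\hat x\in S$ depend on the data in any way, and let $\mu=\mathbb E[F(\hat x)-F(x^*)]/m$. Then

$$\frac1m\,\mathbb E\sum_e\alpha_e\big|h_e^\top(\hat x-x^*)\big|\le C\Big[\Big(\frac{R\mu}\lambda\Big)^{1/3}+\mu\Big]+2\tau(R),\tag{10}$$

where $C$ depends only on $L$.

*Proof:* The case $\mu=0$ follows from uniqueness. Otherwise, put $\theta=(R\mu/\lambda)^{1/3}$. By (3), the sum in (10) is at most $F(\hat x)+F(x^*)+\|\alpha\|^2$. Since $F(x^*)\le\sum_e\alpha_e|\varepsilon_e|$, its expectation is at most $(C+\mu)m$. This settles the case $\theta>1$.

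Let $\theta\le1$, and choose $\xi=(\hat x,b)$ with $J(\xi)=F(\hat x)$. By (8), every factor satisfies $|r_e(\xi)|-a_e=|g_e|-2\min(p_e,a_e)$. Summing gives

$$\sum_e\alpha_e|g_e|\le\Delta+\|b^*\|\,\|b-b^*\|+2\sum_{\mathcal G}\alpha_ep_e+2\sum_{\mathcal N\setminus\mathcal G}\alpha_ea_e.$$

Strong convexity in $b$ gives $\|b-b^*\|^2\le2\Delta$. We also have $\|b^*\|\le\|\alpha\|$ and $H(\hat x-x^*)=g-\gamma(b-b^*)$. Thus

$$\sum_e\alpha_e|h_e^\top(\hat x-x^*)|\le\Delta+2\|\alpha\|\sqrt{2\Delta}+2\sum_{\mathcal G}\alpha_ep_e+2\sum_{\mathcal N\setminus\mathcal G}\alpha_ea_e.$$

For $e\in\mathcal N\setminus\mathcal G$, the indicator in $\tau(R)$ equals one and $a_e\le|y_e-h_e^\top x^*|$. By Lemma 3 and the Cauchy–Schwarz inequality, the left-hand side of (10) is at most

$$\mu+2\sqrt{2L\mu}+2C\theta+2K\mu+2\tau(R).$$

Finally, $K\mu\le18\theta$ and $\sqrt\mu\le\theta$. ∎

### B. Convergence Guarantees of LC-ADMM

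Theorem 1 converts objective error into distance. Two further lemmas supply its inputs, and both are proved in the Appendix.

*Lemma 4 (Objective Error):* Under Assumption 2, $\hat x_k\in S$ and

$$F(\hat x_k)-F(x^*)\le\frac{\beta\kappa^2\|x^*-x^0\|^2+\kappa^6n/\beta}{2k}.$$

*Lemma 5 (Tails in Setting B):* Under Assumptions 1 and 2 in Setting B, $\mathbb E\exp\big(c(x_s^*-x_s^\circ)^2\big)\le C$ for every $s$. Moreover, the noise is $(R,ce^{-CR^2})$-regular for every $R\ge1$. The constants depend only on $\kappa$ and the noise laws.

*Theorem 2 (Size-Independent Convergence):* Suppose that Assumptions 1 and 2 hold. For every $\beta>0$ and $k\ge1$,

$$\frac1n\,\mathbb E\|\hat x_k-x^*\|_1\le\begin{cases}Ck^{-1/3}&\text{in Setting A,}\\Ck^{-c}&\text{in Setting B.}\end{cases}\tag{11}$$

The constants depend only on $L$, $\kappa$, $\beta$, and either $\lambda$ (Setting A) or the noise laws (Setting B).

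*Proof:* In both settings $\mathbb E\|x^*-x^0\|^2\le Cn$, by boundedness or by Lemma 5. Since $n\le m\le\kappa n$, Lemma 4 gives $\mu\le C/k$. By Assumption 2, the left-hand side of (11) is at most $\kappa^3$ times that of (10).

In Setting A, $\tau(\kappa^2+\kappa)=0$, and Theorem 1 gives the claim. In Setting B, Lemma 5 shows that the variables $h_e^\top(x^*-x^\circ)$ are uniformly sub-Gaussian. The Cauchy–Schwarz inequality then gives $\tau(R)\le Ce^{-cR^2}$. Theorem 1 bounds the error by

$$C\big[(Re^{CR^2}/k)^{1/3}+k^{-1}+e^{-cR^2}\big].$$

Take $R^2=1+c'\log k$ with $c'>0$ sufficiently small. ∎

## IV. Scalability With Time

The incremental algorithm of [1] stops updating old variables and is derived for Gaussian factors. Theorem 2 shows that robust estimates can also be frozen.

*Corollary 1 (Locality in Space and Time):* Assume the hypotheses of Theorem 2, and let each $x_s^0$ depend only on the factor graph and data within distance $r_0$ of $s$. Then some estimate satisfies (11), and its component $s$ depends only on the graph and data within distance $k+r_0$ of $s$.

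*Proof:* Run (5) with every node of the factor graph acting as an agent. A factor node holds its variables, and a variable node is the designated holder of its own variable. Assumption 2 holds with $\kappa+1$, and the local minimizers are unique. Information travels one edge per iteration. ∎

Suppose that the graph grows in time, that the hypotheses hold at every horizon, and that new factors involve only variables of bounded age. Each such estimate then stops changing $O(k+r_0)$ time steps after its variable is created. The bound (11) nevertheless holds against the centralized estimate at every later horizon.

## V. Lower Bounds

### A. Equal Thresholds

*Theorem 3 (Equal Thresholds Are Not Local):* Fix either loss and a common threshold $\alpha>0$. There are problems on paths of $N\ge2$ agents, with standard Gaussian noise, that satisfy Assumption 2 and Setting B with $\kappa$ independent of $N$ and have the following property. For every algorithm that uses fewer than $N/2$ rounds of neighbor communication,

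$$\frac1n\,\mathbb E\big[\|\hat x-x^*\|_1\,\mathbf 1\{x^*\text{ is unique}\}\big]\ge c(\alpha)>0.$$

*Proof:* Agent $j$ owns and estimates two variables $x_j$ and $x'_j$, whose true values are zero. It has two measurements $y_j,y'_j$ of $x_j$ and one measurement $y''_j$ of

$$d_j=x'_j-(x'_{j-1}+x_j)/2,\qquad x'_0=0.$$

Agent $N$ also has a measurement $y_0$ of

$$x'_N/2=\sum_j2^{j-N-1}(d_j+x_j/2).$$

Uniform observability follows from $\sum_j|x'_j|\le\sum_j(2|d_j|+|x_j|)$. The remaining conditions are immediate with $x^0=0$.

Let $F_\pm\le F$ be obtained by replacing the last factor with its affine minorant $\pm\alpha(y_0-x'_N/2)-\gamma\alpha^2/2$. In the coordinates $(x_j,d_j)$, the function $F_\pm$ is separable. Each coordinate receives a nonzero linear tilt of size at most $\alpha/2$. The affine pieces of the untilted terms have slopes only in $\{0,\pm\alpha,\pm2\alpha\}$. Therefore $F_\pm$ has a unique minimizer $x^\pm$, which does not depend on $y_0$.

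The two tilts push $x_j$ to opposite sides of the set of minimizers of $\rho_\alpha(y_j-\cdot)+\rho_\alpha(y'_j-\cdot)$. Hence

$$x_j^+-x_j^-\ge(|y_j-y'_j|-2\alpha)_+.$$

At both minimizers, $|x'_N/2|$ is at most

$$M=\sum_j2^{j-N-1}\big(|y_j|+|y'_j|+|y''_j|+2\alpha\big).$$

If $\pm y_0>M+\alpha$, then $F=F_\pm$ at $x^\pm$, so $x^\pm$ is the unique minimizer of $F$.

The output of an agent $j\le N/2$ does not depend on $y_0$. Condition on all other data and on any randomness in the algorithm. With $\bar\Phi$ denoting the Gaussian tail, the triangle inequality gives

$$\mathbb E\big[|\hat x_j-x_j^*|\,\mathbf 1\{x^*\text{ is unique}\}\big]\ge\mathbb E\big[\bar\Phi(M+\alpha)(|y_j-y'_j|-2\alpha)_+\big].$$

Conditional on $y_j\in[2\alpha+1,2\alpha+2]$ and $y'_j\in[-1,0]$, the mean of $M$ is at most $C(\alpha)$. By Markov's inequality, the right-hand side is at least $c(\alpha)$. Summing over $j\le N/2$ completes the proof. ∎

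With thresholds uniform on $[\alpha,(1+\nu)\alpha]$, Theorem 2 applies to the same chain for every $\nu>0$.

### B. Optimality of the Exponent

*Theorem 4 (The Exponent 1/3 Is Optimal):* There are fixed $L,R,\lambda$ such that, for every large even $m$, some ℓ₁ problem with $m$ factors satisfies the hypotheses of Theorem 1 with $\tau(R)=0$ and admits $\hat x\in S$ with

$$\mu\le\frac C{m^3},\qquad\frac1m\,\mathbb E\sum_e\alpha_e|h_e^\top(\hat x-x^*)|\ge\frac c{m\log m}.$$

Consequently, (10) fails with any exponent larger than $1/3$.

*Proof:* Let $m=2n$. By Kashin's theorem [20], there are an absolute constant $c_0>0$ and an $n$-dimensional subspace $V\subset\mathbb R^m$ such that

$$\|g\|_1\ge c_0\sqrt m\,\|g\|\qquad(g\in V).\tag{12}$$

Let $[H\ \ H']$ be an orthogonal matrix whose block $H$ spans $V$, and let $x^\circ=0$. Take $\alpha_e$ exponential with mean one and $\varepsilon_e$ with density $\varphi(u)=e^{-|u|}/2$. Put

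$$S=\{x:|h_e^\top x|\le\varrho_e\text{ for all }e\},$$

where the $\varrho_e-240$ are independent exponentials with mean $1/\log m$. We fix a realization of $\varrho$ at the end. Let $R=242$, so that $\max_e\varrho_e\le R$ with probability at least $1-1/m$. The hazard rate of the noise is at most $1$, and it is at least $e^{-R}/2$ on $[-R,\infty)$. By symmetry, this gives (4) with a fixed $\lambda$.

*Step 1: The law of the optimal vertex.* Let $v=Hx^*$, $\mathcal B=\{e:v_e=\varepsilon_e\}$, and $\mathcal C=\{e:|v_e|=\varrho_e\}$. Let $\mathcal D$ contain the remaining indices. The minimizer is unique and the data have densities. Thus, almost surely, $\mathcal B$ and $\mathcal C$ are disjoint and $H_{\mathcal B\cup\mathcal C}$ is square and invertible. Optimality is certified by a unique $u\in V^\perp$ with

$$u_e=\alpha_e\sigma_e\ \text{ on }\mathcal D,\qquad|u_e|\le\alpha_e\ \text{ on }\mathcal B,\qquad v_e(\alpha_e\sigma_e-u_e)\ge0\ \text{ on }\mathcal C.$$

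For fixed index sets and signs, change variables from $(\varepsilon_{\mathcal B},\varrho_{\mathcal C},\alpha_{\mathcal D})=(v_{\mathcal B},|v_{\mathcal C}|,|u_{\mathcal D}|)$ to $(v,u)\in V\times V^\perp$. This is a primal-dual form of the density calculation in [21]. Complementary minors of an orthogonal matrix have equal modulus, so the Jacobian is

$$|\det H_{\mathcal B\cup\mathcal C}|\,|\det H'_{\mathcal D}|=(\det H_{\mathcal B\cup\mathcal C})^2.$$

Integrate out the other data. Apart from factors that depend only on $(v,u,\mathcal C)$, an index in $\mathcal B$ contributes $\varphi(v_e)e^{-|u_e|}$. An index in $\mathcal D$ contributes $\mathbb P(u_e(\varepsilon_e-v_e)>0)\,e^{-|u_e|}$. Hence $\mathcal B$ has a weighted determinantal law [22]:

$$\mathbb P(\mathcal B\mid v,u,\mathcal C)\propto(\det H_{\mathcal B\cup\mathcal C})^2\prod_{e\in\mathcal B}\omega_e,\qquad\omega_e=\frac{\varphi(v_e)}{\mathbb P(u_e(\varepsilon_e-v_e)>0)}.\tag{13}$$

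If $\|v\|_\infty\le R$, then $\omega_e\in[e^{-R}/2,1]$. The same calculation shows that, given $(v,u,\mathcal B,\mathcal C)$, the following variables are independent:

- the margins $\alpha_e-|u_e|$ for $e\in\mathcal B$, which are exponential with mean one;
- the gaps $|\varepsilon_e-v_e|$ for $e\in\mathcal D$, which have hazard rate at most $1$;
- the slacks $\varrho_e-|v_e|$ for $e\notin\mathcal C$, which have hazard rate at most $\log m$.

*Step 2: Many edges at this vertex are spread out.* With probability tending to one, $\sum_e\alpha_e|v_e|\le2\sum_e\alpha_e|\varepsilon_e|\le3m$, and at most $m/8$ thresholds are below $1/10$. Then $|\mathcal C|\le m/4$, and so $|\mathcal B|\ge m/4$.

For $j\in\mathcal B$, let $g^j\in V$ vanish on $(\mathcal B\cup\mathcal C)\setminus\{j\}$, with $\|g^j\|_1=1$ and $u_jg_j^j\le0$. Call $j$ *spread* if $|g^j_j|\le2/(c_0^2m)$.

Given $(v,u,\mathcal C)$, choose $j$ uniformly in $\mathcal B$ and condition on $\mathcal B\setminus\{j\}$. This determines $g=g^j$ up to sign. By (13), $j$ equals $e$ with probability proportional to $\omega_eg_e^2$. By (12), $\|g\|^2\le1/(c_0^2m)$. The coordinates with $|g_e|\le2/(c_0^2m)$ therefore carry ℓ₁ mass at least $1/2$. Their squares sum to at least $1/(4m)\ge c_0^2\|g\|^2/4$.

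Thus $j$ is spread with probability at least $c$ whenever $\|v\|_\infty\le R$. It follows that, with probability at least $c$, there are at least $cm$ spread indices.

*Step 3: Moving along a cheap edge.* On that event, with conditional probability at least $c$, some spread index has margin at most $1/m$. Let $j$ be the first one. Move from $v$ to $v+\delta g^j$, where $\delta=1/(2+2\log m)$. By the hazard bounds, the probability of crossing a kink or a constraint is at most $\delta(1+\log m)=1/2$. If there is no crossing, then $u^\top g^j=0$ shows that the cost increases by

$$\delta(\alpha_j-|u_j|)\,|g_j^j|\le Cm^{-2}.$$

With probability tending to one, at most $c_0^2m/4$ thresholds are below $c_0^2/8$. By (12), those coordinates carry at most half of $\|g^j\|_1$, and so $\sum_e\alpha_e|g_e^j|\ge c_0^2/16$.

Define $H\hat x=v+\delta g^j$ when all these events occur, and $\hat x=x^*$ otherwise. They occur together with probability at least $c$. Some realization of $\varrho$ with $\max_e\varrho_e\le R$ therefore has conditional success probability at least $c$. Fixing this realization proves the theorem. ∎

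## VI. Conclusion

With equal thresholds, an ℓ₁ or Huber estimate can depend strongly on a measurement at the far end of a well-observed network. Under Assumptions 1 and 2, in Settings A and B, independently perturbed thresholds give the averaged LC-ADMM iterates a rate independent of the network size and the horizon. The underlying growth inequality has the optimal exponent.

Our guarantees concern linear scalar factors and errors averaged over variables, and their constants can be large for light-tailed noise. Theorem 4 concerns the growth inequality and uses a matrix that need not be sparse, so the best exponent of $k$ in Theorem 2 remains undetermined.

## Appendix

*Proof of Lemma 2:* Let $f(\eta)=\min_\xi\{J-t\sum_e\eta_eT_e\}$. The minimum exists because the perturbation is bounded and continuous. The left-hand side of (6) equals $\mathbb E[f(0)-f(\eta)]$. We switch on the $\eta_e$ one at a time.

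Fix $e$, the noise, and all other thresholds and signs. Write $d=|r_e(\xi)|$, $D=|\varepsilon_e|+R$, and $T(d)=\min(d,D)$. When $\alpha_e=w$ and $\eta_e=j\in\{-1,0,1\}$, factor $e$ contributes $w(d-jtT(d))$. Let $f_j(w)$ be the optimal value, and let $d_j(w)$ be the value of $d$ at any minimizer.

Adding a strictly increasing function of $d$ to an objective cannot increase $d$ at a minimizer, as one sees by adding the two optimality inequalities. Hence $d_0$ is nonincreasing. Since $2d-T(d)$ is strictly increasing, we also have

$$d_1(w)\le d_0((1-2t)w),\qquad d_{-1}(w)\ge d_0((1+2t)w).$$

Evaluating the objective for $j=0$ at the other minimizers gives $f_0(w)-f_j(w)\le jtwT(d_j(w))$. The function $P=T\circ d_0$ is nonincreasing with values in $[0,D]$, and

$$f_0(w)-\frac{f_1(w)+f_{-1}(w)}2\le\frac{tw}2\big[P((1-2t)w)-P((1+2t)w)\big].$$

The right-hand side is nonnegative. Integrate it against a density bounded by $L/w^2$, using $\log w$ as the variable. The result is at most

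$$\frac{tLD}2\log\frac{1+2t}{1-2t}\le3LDt^2.$$

Multiply by $\mathbb P(\eta_e\ne0)=q$, use $\mathbb ED\le L+R$, and sum over $e$. ∎

*Proof of Lemma 4:* We follow the argument of [5]. Stack the copies, consensus variables, and multipliers as $X$, $Z$, and $W$. Write the constraints as $AX+BZ=0$, and put $f=\sum_if_i$. Let $(X^*,Z^*)$ replicate $x^*$. The iteration (5) satisfies

$$B^\top W_l=0,\qquad W_{l+1}-W_l=\beta(AX_{l+1}+BZ_{l+1}),$$

$$-A^\top\big(W_{l+1}+\beta B(Z_l-Z_{l+1})\big)\in\partial f(X_{l+1}).$$

For any $W$, the subgradient inequality gives

$$\begin{aligned}
&f(X_{l+1})-F(x^*)+\langle W,AX_{l+1}+BZ_{l+1}\rangle\\
&\quad\le\beta^{-1}\langle W-W_{l+1},W_{l+1}-W_l\rangle+\beta\langle B(Z_l-Z_{l+1}),B(Z_{l+1}-Z^*)\rangle\le U_l-U_{l+1},
\end{aligned}$$

where $U_l=\|W_l-W\|^2/(2\beta)+\beta\|B(Z_l-Z^*)\|^2/2$. Average over the first $k$ iterates, and choose $W=\kappa^2\operatorname{sgn}(A\bar X+B\bar Z)$. There are at most $\kappa^2$ constraints per variable, so

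$$f(\bar X)+\kappa^2\|A\bar X+B\bar Z\|_1-F(x^*)\le\frac{\beta\kappa^2\|x^*-x^0\|^2+\kappa^6n/\beta}{2k}.$$

By connectivity, two averaged copies of $x_s$ differ by at most the ℓ₁-norm of the constraint residuals for $s$. Replacing every copy by the designated one changes the cost by at most $\sum_e\alpha_e|H_{es}|\le\kappa^2$ times that amount. Thus $F(\hat x_k)\le f(\bar X)+\kappa^2\|A\bar X+B\bar Z\|_1$. Feasibility holds because $S$ is a product of intervals. ∎

*Proof of Lemma 5:* Put $z=x^*-x^\circ$ and fix a variable $s_0$. Give each node $u$ of the factor graph the weight $\omega_u=e^{-\delta\operatorname{dist}(u,s_0)}$, where $\delta=1/(8\kappa^4)$. Adjacent nodes satisfy $|\omega_s-\omega_e|\le2\delta\omega_s$. With products taken componentwise,

$$H(\omega z)=\omega Hz+d,\qquad\|d\|_1\le2\delta\kappa\|\omega z\|_1.$$

Compare $x^*$ with $x^*-\omega z$. Convexity and the Lipschitz property of the losses give

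$$\sum_e\omega_e\rho_{\alpha_e}(\varepsilon_e-h_e^\top z)\le\sum_e\omega_e\rho_{\alpha_e}(\varepsilon_e)+\kappa\|d\|_1.$$

Let $M=\sum_e\omega_e(1+|\varepsilon_e|)$. By (3), $\|\omega Hz\|_1\le CM+\kappa^2\|d\|_1$. Uniform observability now yields

$$\|\omega z\|_1\le\kappa\|\omega Hz\|_1+\kappa\|d\|_1\le CM+4\delta\kappa^4\|\omega z\|_1.$$

Therefore $|z_{s_0}|\le CM$. Polynomial growth gives $\sum_e\omega_e\le C$, and the noise is uniformly sub-Gaussian. Jensen's inequality proves the first claim.

For regularity, let $|v|\le R$ and take a sufficiently large constant $C_1$. If $u\le C_1R$, a lower bound on the density gives

$$\mathbb P\big(u/2<\sigma(\varepsilon_e-v)\le u\big)\ge c\,u\,e^{-CR^2},$$

which implies (4). If $u>C_1R$, use $\bar\Phi(a+b)\le e^{-b^2/2}\bar\Phi(a)$ for $a,b\ge0$. For each Gaussian component, the tail at $u$ is then at most half the tail at $u/2$. The same holds for the mixture. ∎
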